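\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\err}{\operatorname{err}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{The Exact Price of Oneshot Differentially Private Top-$k$ Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A oneshot mechanism selects $k$ of $m$ items by adding data-independent noise to their scores and reporting the $k$ largest results. In this paper, we determine how accurate such mechanisms can be, and how much they lose against unrestricted ones, as $k$ and $m/k$ grow. Let $\sigma$ be the noise level of the $(\e,\delta)$-differentially private Gaussian mechanism, and let $\Lambda=\sigma\sqrt{k}\log(m/k)$. We show that the best worst-case error of a oneshot mechanism, over all joint distributions of the noise, is $(1+o(1))\Lambda$. The best error over all mechanisms is $(c_p+o(1))\Lambda$ in the normalized $\ell_p$ norm, for an explicit $c_p<1$. In particular, every oneshot mechanism loses a factor of at least $\sqrt3$ in regret and $\pi/2$ in root-mean-square error. Both lower bounds come from one fingerprinting inequality with a sharp constant. Finally, we attain $c_p$ by letting the noise distribution depend on the data through a single privately chosen number.
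\end{abstract}

\section{Introduction}

Differential privacy \citep{DKMMN06,DMNS06} limits what a published statistic can reveal about any one person, and this protection is paid for in accuracy. For a basic task one would like to know the price exactly, because competing algorithms often have errors of the same order and differ only in their constants.

We study this question for top-$k$ selection, the task of reporting $k$ of $m$ items whose scores are nearly the largest. Building on \citet{DSZ15}, \citet{QSZ21} showed that a single round of noise suffices. Their oneshot mechanism adds Laplace noise of scale $8\sqrt{k\log(m/\delta)}/\e$ to every score and reports the $k$ winners. They asked for better bounds on the noise, for the sharp asymptotics of the oneshot mechanism, and for a comparison with other approaches. One could try to improve their result by sharpening the analysis, by changing the noise distribution, or by correlating the noise across items.

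In this paper, we find the limit of all such improvements and show that it falls short of the optimum. Errors are measured in units of $\Lambda=\sigma\sqrt k\log(m/k)$, where $\sigma$ is the noise level of the Gaussian mechanism. The best constant that a oneshot mechanism can achieve is $1$ (Theorem~\ref{thm:oneshot}). The best constant that any mechanism can achieve for the $\ell_p$ error is
\begin{equation}\label{eq:cp}
c_p=\left[\Big(1+\frac2p\Big)^{1/2}\Big(1+\frac p2\Big)^{1/p}\int_0^1\sqrt{1-u^p}\,du\right]^{-1},
\qquad\text{so that}\quad c_1=\frac1{\sqrt3},\quad c_2=\frac2\pi
\end{equation}
(Theorems~\ref{thm:all}, \ref{thm:privacy} and~\ref{thm:utility}). For example, when $\delta\to0$ in the regime described below, the minimax expected difference between the total score of the best $k$ items and that of the selected ones is
\[
(1+o(1))\sqrt{\frac23}\cdot\frac{k^{3/2}\log(m/k)\sqrt{\log(1/\delta)}}{\e}.
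\]
The optimal mechanism still adds noise once and selects once. Its only additional step is a private choice of the shape of the noise.

The lower bounds use the fingerprinting method \citep{BUV14}, and from \citet{SU17} we take the idea of a prior under which good items are rare. The usual argument compares the means of a test statistic on two neighboring inputs, which loses constants. We generate the neighbor by one step of a reversible random walk, so that the two inputs form an exchangeable pair in the sense of \citet{Stein86}. The test statistic is then, conditionally, an exact log-likelihood ratio, and we can use its whole distribution. The upper bound adapts the device of \citet{QSZ21} of fixing a threshold to make the items independent. Both directions use Gaussian approximation of the privacy loss \citep{DRS22}. We also borrow the principle that Fisher information measures the privacy cost of a noise distribution, which \citet{DSZ21} and \citet{AACGKS23} used for numerical queries.

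The closest earlier lower bound is due to \citet{SU17}, following \citet{BU17}. It has order $\sqrt k\log(m/k)$ for constant $\e$ and small $\delta$. \citet{FLT26} recently obtained order $\sqrt k\log(m/k)/\e$ by an information-theoretic argument. These bounds have neither the factor $\sqrt{\log(1/\delta)}$ nor a sharp constant, so they cannot separate oneshot mechanisms from the others. The closest upper bound is the oneshot Gumbel mechanism of \citet{DR19}, which has the same output distribution as peeling with the exponential mechanism. By the analysis of \citet{CR21}, it is private at scale $(1+o(1))\sigma\sqrt k$ as $\delta\to0$, so the attainability of the constant $1$ is essentially known. Other work treats general noise and joint sampling under pure privacy \citep{SL22,GJMR22}, very small failure probabilities \citep{CLNSS23}, and oneshot selection among private candidates \citep{CL23}. We know of no earlier mechanism with a constant below $1$.

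\subsection{Preliminaries}

We use the model of \citet{QSZ21}, with signs reversed so that large scores are preferred. All logarithms are natural, $a_+=\max\{a,0\}$, and $a_-=\max\{-a,0\}$.

\begin{definition}[Differential privacy]
Score vectors $x,x'\in\mathbb R^m$ are \emph{adjacent} if $\|x-x'\|_\infty\le1$. A mechanism $\M$ is $(\e,\delta)$-differentially private if $\P(\M(x)\in E)\le e^\e\,\P(\M(x')\in E)+\delta$ for all adjacent $x,x'$ and all events $E$.
\end{definition}

\begin{definition}[Oneshot mechanism]\label{def:oneshot}
A mechanism is \emph{oneshot} if it reports the set of indices of the $k$ largest coordinates of $x+Z$, where the distribution of $Z\in\mathbb R^m$ does not depend on $x$. The coordinates of $Z$ may be dependent and need not be identically distributed. Ties may be broken by any rule.
\end{definition}

\begin{definition}[Error]
Let $x_{(1)}\ge\dots\ge x_{(m)}$ be the sorted scores, and let $x^S_{(1)}\ge\dots\ge x^S_{(k)}$ be the sorted scores of a $k$-set $S$. For $1\le p<\infty$,
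\[
\err_p(x,S)=\Big(\frac1k\sum_{j=1}^k\big(x_{(j)}-x^S_{(j)}\big)^p\Big)^{1/p}.
\]
\end{definition}
Thus $k\cdot\err_1$ is the regret in total score. Our lower bounds hold even for the more lenient error on the right side of
\begin{equation}\label{eq:lenient}
\err_p(x,S)^p\ge\frac1k\sum_{i\in S}\big(x_{(k)}-x_i\big)_+^p .
\end{equation}

For mutually absolutely continuous distributions $P,Q$, write
\[
H_t(P,Q)=\sup_E\{P(E)-e^tQ(E)\}=\E_P\big(1-e^{t-W}\big)_+,\qquad W=\log\frac{dP}{dQ}.
\]
Let $\Delta(\mu,t)=H_t(N(\mu,1),N(0,1))$. This function is continuous, and for $t>0$ it increases strictly from $0$ to $1$ in $\mu\ge0$. Define $\sigma$ by $\Delta(1/\sigma,\e)=\delta$. It is the smallest standard deviation of Gaussian noise that makes one query of sensitivity $1$ private \citep{BW18}. Put
\[
\lambda=\sigma\sqrt k,\qquad L=\log(m/k),\qquad\Lambda=\lambda L .
\]

Throughout, $\e>0$ and $p\in[1,\infty)$ are fixed, $k\to\infty$, and $m$ and $\delta$ depend on $k$ so that
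\begin{equation}\label{eq:regime}
m/k\to\infty,\qquad\delta\to\delta_0\in[0,1),\qquad\log(1/\delta)=o(k).
\end{equation}
Every $o(\cdot)$ is uniform over inputs and mechanisms. If $\delta_0>0$, then $\sigma$ has a limit $\sigma_0\in(0,\infty)$. If $\delta_0=0$, the Gaussian tail estimate gives $\sigma^2\sim2\log(1/\delta)/\e^2$. In both cases $\sigma$ is bounded away from zero, $k/\sigma^2\to\infty$, $\lambda/\sigma^2\to\infty$, and
\begin{equation}\label{eq:negligible}
t/\sigma^2\to\infty\quad\text{implies}\quad e^{-t}=o(\delta).
\end{equation}

\section{The Lower Bounds and the Tuned Mechanism}

In this section, we state the two lower bounds and then describe mechanisms that meet them. The first bound covers Laplace, Gumbel, exponential and Gaussian noise, as well as any correlated noise.

\begin{theorem}[Oneshot mechanisms]\label{thm:oneshot}
For every $\alpha>0$ there is $\gamma>0$ such that every $(\e,\delta)$-differentially private oneshot mechanism $\M$ has an input $x$ with
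\[
\P\big(\err_p(x,\M(x))\ge(1-\alpha)\Lambda\big)\ge\gamma-o(1).
\]
If $\delta_0=0$, one can take $\gamma=1$.
\end{theorem}

\begin{theorem}[All mechanisms]\label{thm:all}
For every $\alpha>0$ there is $\gamma>0$ such that every $(\e,\delta)$-differentially private mechanism $\M$ that maps integer score vectors to $k$-sets has an input $x$ with
\[
\P\big(\err_p(x,\M(x))\ge(c_p-\alpha)\Lambda\big)\ge\gamma-o(1).
\]
If $\delta_0=0$, one can take $\gamma=1$.
\end{theorem}

The hard inputs for Theorem~\ref{thm:all} and the optimal noise both come from the functions
\[
s_b(u)=\sqrt{\big(1+b(c_p^p-u^p)\big)_+}\,,\qquad u\ge0,\quad b\ge0 .
\]
For $b>0$, the first zero of $s_b$ is $d_b=(c_p^p+1/b)^{1/p}$. We also set $d_0=1$. The following lemma accounts for formula~\eqref{eq:cp}. Its proof is in the supplementary material.

\begin{lemma}\label{lm:area}
For every $b\ge0$ we have $\int_0^{d_b}s_b(u)\,du\ge1$, with equality at $b_*=2/(pc_p^p)$. Moreover, $c_p<1$.
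\end{lemma}

Given a scale $\tau$ and a small constant $\eta\in(0,1/2]$, define the probability density $g_b$ by
\[
g_b(z)\propto\exp\Big(-\frac1\tau\Big|\int_0^zr_b(y)\,dy\Big|\Big),\qquad
r_b(z)=\begin{cases}\eta,&z<0,\\ \max\{\eta,\ s_b(z/(\tau L))\},&z\ge0.\end{cases}
\]
At $b=0$ this is a skewed Laplace density. For $b>0$, the right tail falls faster than the Laplace tail at first and more slowly afterwards. With $Z\sim g_b$, let
\[
N_b(x,t)=\sum_{i=1}^m\P(x_i+Z>t),\qquad
J_b(x,t)=\sum_{i=1}^m\E\big[r_b(Z)^2;\ x_i+Z>t\big].
\]
Put $K=(1+\eta)k$, let $\theta_b(x)$ be the unique solution of $N_b(x,t)=K$, and set
\[
I_b(x)=J_b(x,\theta_b(x))/K .
\]
This quantity predicts the privacy cost of noise $g_b$ on input $x$. Algorithm~\ref{alg} looks for a shape whose cost is close to $1$. We write $B=\sqrt{2/\eta}$, so that $\eta\le r_b\le B$ whenever $b\le1/\eta$.

\begin{algorithm}[ht]
\caption{The Tuned Mechanism for Reporting the Top $k$ Items}\label{alg}
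\begin{algorithmic}[1]
\REQUIRE scores $x\in\mathbb R^m$, parameters $k$, $p$ and $\eta$, and the noise scale $\tau$
\ENSURE a set of $k$ indices
\STATE let $\mathcal B$ consist of $\lceil L^2\rceil+1$ equally spaced points from $\eta$ to $1/\eta$
\STATE for $b\in\mathcal B$, set $V_b=|I_b(x)-1-\eta|$ if $b<1/\eta$, and $V_b=(I_b(x)-1-\eta)_+$ if $b=1/\eta$
\STATE sample $b\in\mathcal B$ with probability proportional to $\exp(-\eta\tau V_b/(4B^3))$
\STATE sample $Z_1,\dots,Z_m$ independently from $g_b$
\STATE return the set of indices of the $k$ largest values $x_i+Z_i$
\end{algorithmic}
\end{algorithm}

The \emph{untuned} version skips steps 1--3 and uses $b=0$. It is oneshot in the sense of Definition~\ref{def:oneshot}. In the next two theorems we assume, for the tuned version only, that
\begin{equation}\label{eq:loglog}
\log\log m=o(\sqrt k).
\end{equation}

\begin{theorem}[Privacy guarantees]\label{thm:privacy}
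For every $\xi>0$ there is $\eta_0>0$ with the following property. For fixed $\eta\le\eta_0$ and $\tau=(1+\xi)\lambda$, both versions of Algorithm~\ref{alg} are $(\e,\delta)$-differentially private for all large $k$.
\end{theorem}

\begin{theorem}[Utility]\label{thm:utility}
With these parameters, on every input $x$ the output $S$ of Algorithm~\ref{alg} satisfies
\[
\err_p(x,S)\le\Big((1+\xi)\big[(1+\eta)(c_p^p+\eta)\big]^{1/p}+o(1)\Big)\Lambda,
\]
both with probability $1-o(1)$ and in expectation. The untuned version satisfies $\err_p(x,S)\le(1+\xi+o(1))\Lambda$ in the same two senses.
\end{theorem}

Since $\xi$ and $\eta$ can be arbitrarily small, both lower bounds are sharp. For error bounds that hold with probability tending to one, the price of being oneshot is therefore exactly $1/c_p$. When $\delta\to0$, the same holds for the expected error.

The price disappears for the maximum error $\err_\infty=\lim_{p\to\infty}\err_p$, at least when $\log k=o(\log m)$. Indeed, $\err_\infty\ge\err_p$ and $c_p\to1$, so Theorem~\ref{thm:all} rules out any constant below $1$. In the other direction, $\err_\infty$ is at most the largest $(Z_i)_+$ over all items plus the largest $(Z_j)_-$ over the true top $k$. For the untuned version, this is at most $(1+o(1))\tau\log m$ with probability $1-o(1)$.

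\section{Application to Comparisons with a Baseline}

Theorem~\ref{thm:all} concerns mechanisms that see only the scores. We now show that access to the individual records does not improve the worst-case constant.

Suppose that each individual compares the $m$ items with a common baseline and reports a win, a loss or no opinion for each. A record is then a vector in $\{-1,0,1\}^m$, and a database $D$ is a finite multiset of records. Neighboring databases differ by adding or removing one record. The vector $f(D)$ of net wins is the sum of the records. It has sensitivity $1$, so Algorithm~\ref{alg} applies to it.

\begin{theorem}\label{thm:records}
The conclusion of Theorem~\ref{thm:all} holds for $(\e,\delta)$-differentially private mechanisms that take $D$ as input, with the error measured on $x=f(D)$.
\end{theorem}

The proof, given in the supplementary material, simulates a database from its scores. The simulated databases are very large. The order-level bounds of \citet{SU17} and \citet{FLT26} hold for small databases of binary records, and in that respect they are not implied by ours.

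\section{Proofs and Intuition}

We begin with an informal account of the constants, measuring distances in units of $\Lambda$. Suppose that the histogram of the scores decays at exponential rate $s/\lambda$ near some value. We will show that selecting an item there costs $s^2$, and that privacy allows an average cost of $1$ per selected item. Between its bulk and the $k$th best score, a histogram can fall by a factor $m/k=e^L$. The hard input must therefore have $\int s\le1$. If its slope at depth $u$ below the $k$th best score is $s_{b_*}(u)$, then
\[
\text{cost}-1=b_*\,(c_p^p-u^p),
\]
so an average cost of at most $1$ forces an average loss $u^p$ of at least $c_p^p$.

The upper bound reads the same identity in the other direction. An item that wins with noise $u$ costs about $s_b(u)^2$ and lies at depth at most about $u$. If $b$ is tuned so that the average cost is $1$, then the average loss is at most $c_p^p$. Noise beyond $d_b$ is too rare to matter, because $\int s_b\ge1$. A oneshot mechanism has to use the same noise on all histograms, and two different inputs together force its constant up to $1$.

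We now give the proofs. Lemmas~\ref{lm:gauss}, \ref{lm:tail} and~\ref{lm:tune} are proved in the supplementary material. The first of them converts costs into privacy, in both directions.

\begin{lemma}[Gaussian comparison]\label{lm:gauss}
For every $\xi>0$ there is $\zeta\in(0,\min\{\e,1\})$, depending only on $\xi,\e,\delta_0$, such that the following holds for every constant $C$ and all large $k$. Let $P=\bigotimes_iP_i$ and $Q=\bigotimes_iQ_i$ be finite products of mutually absolutely continuous distributions. Suppose that $\ell_i=\log(dP_i/dQ_i)$ satisfies $|\ell_i|\le C/\lambda$, and that $v=\sigma^2\sum_i\E_P\ell_i^2\le C$.
\begin{enumerate}
\item[(a)] If $v\le1/(1+\xi)$, then $H_{\e-\zeta}(P,Q)\le(1-\zeta)\delta$.
\item[(b)] If $v\ge1+\xi$, then $H_{\e+\zeta}(P,Q)\ge\Gamma\delta$, where $\Gamma=1+\zeta$ if $\delta_0>0$ and $\Gamma=\delta^{-\zeta}$ if $\delta_0=0$.
\end{enumerate}
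\end{lemma}

\begin{definition}[Slopes and their priors]
A \emph{slope} is a bounded, Lipschitz, nondecreasing function $s$ on $[0,\infty)$ with $s(0)=0$ that is not identically zero and does not depend on $k$. Its \emph{prior} is the distribution $\nu$ on $\{0,1,2,\dots\}$ given by
\[
\nu(j)\propto w_j=(1+e^{-\beta_j})\exp\Big(-\sum_{i<j}\beta_i\Big),\qquad\beta_j=\frac{s(j/\Lambda)}{\lambda}.
\]
\end{definition}

\begin{lemma}\label{lm:tail}
For every slope $s$ and every $d>0$, there is $c>0$ such that $\nu([d\Lambda,\infty))\ge(c/L)\exp(-L\int_0^ds)$ for all large $k$.
\end{lemma}

The next lemma is the main step of both lower bounds.

\begin{lemma}[Fingerprinting inequality]\label{lm:budget}
Fix a slope $s$ and $\xi>0$. There is $\gamma>0$, equal to $1$ if $\delta_0=0$, with the following property. Let $n$ be arbitrary, and let $\M$ be an $(\e,\delta)$-differentially private mechanism that maps $\mathbb Z_{\ge0}^n$ to sets of at most $k$ indices. If $X\sim\nu^{\otimes n}$, then
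\[
\P\Big(\frac1k\sum_{i\in\M(X)}s(X_i/\Lambda)^2\ge1+\xi\Big)\le1-\gamma+o(1),
\]
uniformly in $n$ and $\M$.
\end{lemma}

\begin{proof}
Consider the walk that moves from $j$ to $j+1$ with probability $1/(1+e^{\beta_j})$, and to $(j-1)_+$ otherwise. It is reversible with respect to $\nu$, since
\[
\frac{w_j}{1+e^{\beta_j}}=\exp\Big(-\sum_{i\le j}\beta_i\Big)=\frac{w_{j+1}\,e^{\beta_{j+1}}}{1+e^{\beta_{j+1}}}.
\]
Obtain $X'$ from $X$ by one independent step in each coordinate. Then $X$ and $X'$ are adjacent, and $(X,X')$ has the same law as $(X',X)$. Define
\[
T(x,x',S)=\sum_{i\in S}\beta_{x_i}(x_i-x_i'),
\]
and put $S=\M(X)$ and $W=T(X,X',S)$. We use two properties of $W$.

First, exchanging the two inputs nearly reverses its sign:
\begin{equation}\label{eq:antisym}
W+T(X',X,S)=\sum_{i\in S}(\beta_{X_i}-\beta_{X'_i})(X_i-X_i')\le\frac{k\operatorname{Lip}(s)}{\lambda\Lambda}=\frac{\operatorname{Lip}(s)}{\sigma^2L}=:h .
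\end{equation}

Second, it is a log-likelihood ratio. Condition on $(X,S)$ and consider the increments $U_i=X_i-X_i'$ for $i\in S$ with $X_i\ge1$. The other indices do not contribute to $W$, because $\beta_0=0$. The $U_i$ are independent signs with $\P(U_i=1)/\P(U_i=-1)=e^{\beta_{X_i}}$. Let $P$ and $Q$ be the conditional laws of $U$ and $-U$. Then $W=\log(dP/dQ)(U)$, and in the notation of Lemma~\ref{lm:gauss},
\[
\ell_i=\beta_{X_i}U_i,\qquad v=\frac1k\sum_{i\in S}s(X_i/\Lambda)^2 .
\]
In particular, $\E\varphi(-W)=\E[e^{-W}\varphi(W)]$ for every bounded $\varphi$.

Take $\zeta$ from Lemma~\ref{lm:gauss}, put $\kappa=\sigma^2\sqrt L$, and let $\psi(w)=\min\{1,e^{\kappa(w-\e-\zeta)}\}$. For large $k$ we have $\kappa\ge1$ and $\kappa h\le\zeta/2$, and hence $\psi(w+h)\le e^{\zeta/2}\psi(w)$. We apply, in order, privacy, exchangeability, \eqref{eq:antisym} and the change of measure:
\begin{align*}
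\E\psi(W)-\delta&\le e^\e\,\E\psi\big(T(X,X',\M(X'))\big)=e^\e\,\E\psi\big(T(X',X,S)\big)\\
&\le e^\e\,\E\psi(h-W)=\E\big[e^{\e-W}\psi(W+h)\big]\le\E\big[e^{\e+\zeta/2-W}\psi(W)\big].
\end{align*}
Next, every real $w$ satisfies
\[
\psi(w)\big(1-e^{\e+\zeta/2-w}\big)\ge\big(1-e^{\e+\zeta-w}\big)_+-e^{-\kappa\zeta/2}.
\]
For $w\ge\e+\zeta$ this holds because $\psi(w)=1$. For $\e+\zeta/2\le w<\e+\zeta$, the left side is nonnegative. For smaller $w$, the function $\psi(w)e^{\e+\zeta/2-w}$ is nondecreasing, so it is at most $e^{-\kappa\zeta/2}$. Combining the last two displays with \eqref{eq:negligible} gives
\[
\E\,H_{\e+\zeta}(P,Q)=\E\big(1-e^{\e+\zeta-W}\big)_+\le\delta+e^{-\kappa\zeta/2}=(1+o(1))\delta .
\]
By Lemma~\ref{lm:gauss}(b), $\P(v\ge1+\xi)\le(1+o(1))/\Gamma$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $d=d_{b_*}$ and $s_*(u)=s_{b_*}((d-u)_+)$, so that
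\begin{equation}\label{eq:equalizer}
s_*(u)^2=1+b_*\big(c_p^p-(d-u)_+^p\big)\le3\qquad\text{for all }u\ge0 .
\end{equation}
Fix $\xi\in(0,1)$. The function $s=(s_*-\xi)_+=\sqrt{\max\{s_*^2,\xi^2\}}-\xi$ is a slope, and $s_*^2\le s^2+4\xi$. By Lemma~\ref{lm:area}, $\int_0^ds=1-a$ for some $a>0$.

Draw $X\sim\nu^{\otimes m}$ and let $S=\M(X)$. By Lemma~\ref{lm:tail}, the number of scores of size at least $d\Lambda$ is binomial with mean at least $cke^{aL}/L$. Since $e^{aL}/L\to\infty$, we have $X_{(k)}\ge d\Lambda$ with probability $1-o(1)$. By Lemma~\ref{lm:budget}, the average of $s_*(X_i/\Lambda)^2$ over $S$ is at most $1+5\xi$ with probability at least $\gamma-o(1)$. When both events occur, \eqref{eq:lenient} and \eqref{eq:equalizer} give
\[
\frac{\err_p(X,S)^p}{\Lambda^p}\ge\frac1k\sum_{i\in S}(d-X_i/\Lambda)_+^p\ge c_p^p-\frac{5\xi}{b_*}.
\]
It remains to take $\xi$ small and to fix a suitable value of $X$.
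\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oneshot}]
Sort the noise as $Z_{(1)}\ge\dots\ge Z_{(m)}$, breaking ties by index. Let $n_0=\lceil m/L\rceil$, which exceeds $2k$ for large $k$, and define the spread
\[
R=Z_{(2k)}-Z_{(n_0)} .
\]
Fix $\xi\in(0,1/2)$. One random input will show that privacy forces a large spread. Another will show that a large spread forces a large error.

For the first input, take the slope $s(u)=(1+\xi)\min\{u/\xi,1\}$ and $d=1-\xi$, so that $\int_0^ds\le1-\xi^2$. Choose a number $M$ with $\P(Z_{(1)}-Z_{(m)}\ge M)\le1/k$. Independently of $Z$, draw $X\sim\nu^{\otimes m}$ and declare each index \emph{live} independently with probability $1/L$. Give a live index $i$ the score $X_i$, and every other index the score $-M$. With probability $1-o(1)$, all of the following hold.
\begin{enumerate}
\item[(i)] Among the $n_0$ indices with the largest noise, at least $k$ are live and have $X_i\ge d\Lambda$. Indeed, by Lemma~\ref{lm:tail} their number is binomial with mean at least $cke^{\xi^2L}/L^3$.
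\item[(ii)] Among the $2k$ indices with the largest noise, at most $k/\sqrt L$ are live. This follows from Markov's inequality.
\item[(iii)] $Z_{(1)}-Z_{(m)}<M$.
\end{enumerate}
By (i) and (iii), every selected index is live and has $X_i+Z_i\ge d\Lambda+Z_{(n_0)}$. By (ii), all but $k/\sqrt L$ of the selected indices have $Z_i\le Z_{(2k)}$, and hence $X_i\ge d\Lambda-R$. If $R\le(1-2\xi)\Lambda$, these indices have $s(X_i/\Lambda)=1+\xi$. The average of $s(X_i/\Lambda)^2$ over the selected set is then at least $(1-L^{-1/2})(1+\xi)^2$, which exceeds $1+\xi$ for large $k$.

Conditionally on the live set, the set of selected live indices is a private function of the live scores. Lemma~\ref{lm:budget} therefore yields
\begin{equation}\label{eq:spread}
\P\big(R>(1-2\xi)\Lambda\big)\ge\gamma-o(1).
\end{equation}

For the second input, give the score $(1-2\xi)\Lambda$ to a uniformly random $k$-set $A$, and the score $0$ to all other items. The bound \eqref{eq:spread} still holds, because the law of $Z$ does not depend on the input. All scores are nonnegative, so every selected item has noisy score at least $Z_{(2k)}$. On the event in \eqref{eq:spread}, a selected $i\in A$ must then have $Z_i>Z_{(n_0)}$. The expected number of $i\in A$ with $Z_i>Z_{(n_0)}$ is at most $kn_0/m\le2k/L$, so this number is at most $k/\sqrt L$ with probability $1-o(1)$. Hence, with probability at least $\gamma-o(1)$,
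\[
\err_p\ge(1-L^{-1/2})^{1/p}(1-2\xi)\Lambda .
\]
Take $\xi<\alpha/2$ and fix a suitable $A$.
\end{proof}

We turn to the upper bounds. Let $b\le1/\eta$, and let $G_b$ be the distribution function of $g_b$. We have $|(\log g_b)'|=r_b/\tau\le B/\tau$ away from zero, and
\begin{equation}\label{eq:hazard}
\frac{g_b}{1-G_b}\le\frac B\tau,\qquad\frac{g_b}{G_b}\le\frac\eta\tau .
\end{equation}
The first bound follows by integrating $g_b(z+y)\ge g_b(z)e^{-By/\tau}$ over $y>0$. The second is an equality for $z\le0$, and $g_b/G_b$ decreases for $z\ge0$. The first bound and $r_b\le B$ give
\begin{equation}\label{eq:stable}
\Big|\log\frac{N_b(x,t)}{N_b(x,t')}\Big|\le\frac{B|t-t'|}\tau,\qquad
|J_b(x,t)-J_b(x,t')|\le B^2\,|N_b(x,t)-N_b(x,t')| .
\end{equation}

Call $b\in\mathcal B$ \emph{good for $x$} if $I_b(x)\le1+2\eta$ and, in addition, either $I_b(x)\ge1$ or $b=1/\eta$. In the untuned version we call $b=0$ good. It satisfies $I_0(x)\le1$.

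\begin{lemma}\label{lm:tune}
Let $\eta$ be fixed and $\tau\ge\lambda$. Each function $\theta_b$ has sensitivity $1$. Step 3 of Algorithm~\ref{alg} is $(\eta,0)$-differentially private, and under \eqref{eq:loglog} its output is good for $x$ with probability $1-o(\delta)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
Take $\zeta$ from Lemma~\ref{lm:gauss}, and choose $\eta_0\le\zeta/2$ with $(1+\eta_0)(1+2\eta_0+\sqrt{2\eta_0})<1+\xi$. For the analysis only, add independent Laplace noise of scale $1/\eta$ to $\theta_b(x)$, and call the result $t$. Put
\[
Y_i=\max\{x_i+Z_i,\ t\}.
\]
We show that $(b,t,Y)$ is private, and that it determines the output except with probability $o(\delta)$.

By Lemma~\ref{lm:tune}, the pair $(b,t)$ is $(2\eta,0)$-differentially private. Call it good for $x$ if $b$ is good for $x$ and $|t-\theta_b(x)|\le\sigma\sqrt\lambda$. By Lemma~\ref{lm:tune} and \eqref{eq:negligible}, this holds with probability $1-o(\delta)$ on input $x$. Since $\sigma\sqrt\lambda=o(\tau)$, \eqref{eq:stable} shows that a good pair satisfies
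\begin{equation}\label{eq:good}
N_b(x,t')=(1+o(1))K,\qquad J_b(x,t')\le(1+2\eta+o(1))K\qquad\text{for }t'\in\{t-1,t\}.
\end{equation}

Fix a pair that is good for $x$, and fix $x'$ adjacent to $x$. Given this pair, the laws $P$ and $Q$ of $Y$ under $x$ and $x'$ are products. With $z_i=t-x_i$ and $a_i=x_i-x_i'$, their log-likelihood ratios are
\[
\ell_i=\begin{cases}\log g_b(Z_i)-\log g_b(Z_i+a_i),&Z_i>z_i,\\ \log G_b(z_i)-\log G_b(z_i+a_i),&Z_i\le z_i.\end{cases}
\]
Thus $|\ell_i|\le B/\tau$. In the first case, Jensen's inequality gives $\ell_i^2\le\tau^{-2}\int_0^1r_b(Z_i+ua_i)^2\,du$. A shift by at most $1$ changes $g_b$ by a factor of at most $e^{B/\tau}$, so
\[
\E[\ell_i^2;\ Z_i>z_i]\le\frac{e^{B/\tau}}{\tau^2}\,\E\big[r_b(Z_i)^2;\ Z_i>z_i-1\big].
\]
In the second case, the mean value theorem and \eqref{eq:hazard} give, for some $y$ with $|y-z_i|\le1$,
\[
\E[\ell_i^2;\ Z_i\le z_i]\le G_b(z_i)\frac{g_b(y)^2}{G_b(y)^2}\le e^{B/\tau}\frac{g_b(y)^2}{G_b(y)}\le\frac{e^{B/\tau}\,\eta B}{\tau^2}\,\P(Z_i>z_i-1).
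\]
We sum over $i$ and use $\eta B=\sqrt{2\eta}$ and \eqref{eq:good}. For large $k$,
\[
\sigma^2\sum_i\E_P\ell_i^2\le(1+o(1))\frac{(1+\eta)(1+2\eta+\sqrt{2\eta})}{(1+\xi)^2}\le\frac1{1+\xi}.
\]
Lemma~\ref{lm:gauss}(a) gives $P(E)\le e^{\e-\zeta}Q(E)+(1-\zeta)\delta$ for every event $E$. Integrate this over the good pairs $(b,t)$, whose density under $x$ is at most $e^{2\eta}\le e^\zeta$ times their density under $x'$. It follows that $(b,t,Y)$ is $(\e,(1-\zeta+o(1))\delta)$-differentially private.

Finally, given a good pair, the number of noisy scores above $t$ is a sum of independent indicators with mean $(1+\eta+o(1))k$. By the Chernoff bound, it is less than $k$ with probability $e^{-\Omega(k)}=o(\delta)$. Otherwise the algorithm returns the indices of the $k$ largest coordinates of $Y$. On every input, its output is thus within total variation distance $o(\delta)$ of a fixed function of $Y$. It is therefore private with parameters $\e$ and $(1-\zeta+o(1))\delta+(1+e^\e)\,o(\delta)\le\delta$.
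\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:utility}]
Let $S^*$ be a true top-$k$ set. Match each element of $S\cap S^*$ to itself, and match $S\setminus S^*$ to $S^*\setminus S$ arbitrarily. If $i\in S$ is matched to $j\in S^*$, then $0\le x_j-x_i\le Z_i-Z_j\le(Z_i)_++(Z_j)_-$. Among all matchings of two lists, the sorted one minimizes the $\ell_p$ distance. Write $u_i=Z_i/(\tau L)$ and $\bar u_i=\min\{(u_i)_+,d_b\}$. Minkowski's inequality gives
\begin{equation}\label{eq:three}
\frac{\err_p(x,S)}{\tau L}\le\Big(\frac1k\sum_{i\in S}\bar u_i^{\,p}\Big)^{1/p}+\Big(\frac1k\sum_{i=1}^m(u_i-d_b)_+^p\Big)^{1/p}+\Big(\frac1k\sum_{j\in S^*}(u_j)_-^p\Big)^{1/p}.
\end{equation}
Condition on $b$. By Lemma~\ref{lm:area}, together with $r_b\ge\eta$ and $g_b(0)\le\eta/\tau$, every $y\ge0$ satisfies
\[
\P(u_i>d_b+y)\le e^{-L-\eta Ly}=\frac km\,e^{-\eta Ly},\qquad\P(u_i<-y)\le e^{-\eta Ly}.
\]
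Hence the last two terms of \eqref{eq:three} have expectation $O(1/L)$. The first term is at most $d_b$. Since $d_0=1$, this settles the untuned version.

In the tuned version, $d_b^p\le2/\eta$, so it suffices to bound the first term with probability $1-o(1)$. We may thus assume that $b$ is good. For every value of $Z_i$, the definition of $r_b$ gives
\[
r_b(Z_i)^2\le1+\eta^2+b\,(c_p^p-\bar u_i^{\,p}).
\]
Let $A=\{i:x_i+Z_i>\theta_b(x)\}$, so that $\E|A|=K$. Summing over $A$ and taking expectations, we obtain
\[
\E\sum_{i\in A}\bar u_i^{\,p}\le K\Big(c_p^p+\frac{1+\eta^2-I_b(x)}b\Big)\le K(c_p^p+\eta).
\]
The last step holds because either $I_b(x)\ge1$ and $b\ge\eta$, or $I_b(x)\ge\eta^2$ and $b=1/\eta$. The variables $\bar u_i^{\,p}\mathbf 1\{i\in A\}$ are independent and lie in $[0,2/\eta]$, so their sum has variance $O(k)$. With probability $1-o(1)$, it is therefore at most $K(c_p^p+\eta)+o(k)$. With probability $1-o(1)$ we also have $|A|\ge k$, and then $S\subseteq A$. Substituting in \eqref{eq:three} completes the proof.
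\end{proof}

\section{Discussion}

We have determined the leading constant for private top-$k$ selection, both among oneshot mechanisms and among all mechanisms. No data-independent noise improves on the constant $1$. A single privately chosen shape parameter lowers it to $c_p$, and no further use of the data helps.

The results are asymptotic. Some error terms decay only as powers of $1/\log(m/k)$, and we make no claim that Algorithm~\ref{alg} outperforms Gumbel noise at practical sizes. Several questions remain. We do not know the optimal constant when $m/k$ stays bounded, or when $\log(1/\delta)$ is proportional to $k$. Condition~\eqref{eq:loglog} enters only through the size of the grid $\mathcal B$ and may be unnecessary. It would also be interesting to know whether access to the records improves the constant when the database has far fewer than $1/\delta$ of them.

\begin{thebibliography}{99}

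\bibitem[Alghamdi et~al.(2023)]{AACGKS23}
Alghamdi, W., Asoodeh, S., Calmon, F.~P., Gomez, J.~F., Kosut, O., and Sankar, L. Schr\"odinger mechanisms: Optimal differential privacy mechanisms for small sensitivity. In \emph{ISIT}, 2023.

\bibitem[Bafna \& Ullman(2017)]{BU17}
Bafna, M. and Ullman, J. The price of selection in differential privacy. In \emph{COLT}, 2017.

\bibitem[Balle \& Wang(2018)]{BW18}
Balle, B. and Wang, Y.-X. Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising. In \emph{ICML}, 2018.

\bibitem[Bun et~al.(2014)]{BUV14}
Bun, M., Ullman, J., and Vadhan, S. Fingerprinting codes and the price of approximate differential privacy. In \emph{STOC}, 2014.

\bibitem[Cesar \& Rogers(2021)]{CR21}
Cesar, M. and Rogers, R. Bounding, concentrating, and truncating: Unifying privacy loss composition for data analytics. In \emph{ALT}, 2021.

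\bibitem[Cohen \& Lyu(2023)]{CL23}
Cohen, E. and Lyu, X. The target-charging technique for privacy accounting across interactive computations. \emph{arXiv:2302.11044}, 2023.

\bibitem[Cohen et~al.(2023)]{CLNSS23}
Cohen, E., Lyu, X., Nelson, J., Sarl\'os, T., and Stemmer, U. Generalized private selection and testing with high confidence. In \emph{ITCS}, 2023.

\bibitem[Dembo \& Zeitouni(1998)]{DZ98}
Dembo, A. and Zeitouni, O. \emph{Large Deviations Techniques and Applications}. Springer, second edition, 1998.

\bibitem[Dong et~al.(2021)]{DSZ21}
Dong, J., Su, W.~J., and Zhang, L. A central limit theorem for differentially private query answering. In \emph{NeurIPS}, 2021.

\bibitem[Dong et~al.(2022)]{DRS22}
Dong, J., Roth, A., and Su, W.~J. Gaussian differential privacy. \emph{Journal of the Royal Statistical Society, Series B}, 84(1):3--37, 2022.

\bibitem[Durfee \& Rogers(2019)]{DR19}
Durfee, D. and Rogers, R. Practical differentially private top-$k$ selection with pay-what-you-get composition. In \emph{NeurIPS}, 2019.

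\bibitem[Dwork et~al.(2006a)]{DKMMN06}
Dwork, C., Kenthapadi, K., McSherry, F., Mironov, I., and Naor, M. Our data, ourselves: Privacy via distributed noise generation. In \emph{EUROCRYPT}, 2006a.

\bibitem[Dwork et~al.(2006b)]{DMNS06}
Dwork, C., McSherry, F., Nissim, K., and Smith, A. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006b.

\bibitem[Dwork et~al.(2015)]{DSZ15}
Dwork, C., Su, W., and Zhang, L. Private false discovery rate control. \emph{arXiv:1511.03803}, 2015.

\bibitem[Feldman et~al.(2026)]{FLT26}
Feldman, V., Lyu, X., and Talwar, K. Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities. \emph{arXiv:2612.46744}, 2026.

\bibitem[Gillenwater et~al.(2022)]{GJMR22}
Gillenwater, J., Joseph, M., Mu\~noz Medina, A., and Ribero, M. A joint exponential mechanism for differentially private top-$k$. In \emph{ICML}, 2022.

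\bibitem[McSherry \& Talwar(2007)]{MT07}
McSherry, F. and Talwar, K. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem[Qiao et~al.(2021)]{QSZ21}
Qiao, G., Su, W.~J., and Zhang, L. Oneshot differentially private top-$k$ selection. In \emph{ICML}, 2021.

\bibitem[Shekelyan \& Loukides(2022)]{SL22}
Shekelyan, M. and Loukides, G. Differentially private top-$k$ selection via canonical Lipschitz mechanism. \emph{arXiv:2201.13376}, 2022.

\bibitem[Stein(1986)]{Stein86}
Stein, C. \emph{Approximate Computation of Expectations}. Institute of Mathematical Statistics, 1986.

\bibitem[Steinke \& Ullman(2017)]{SU17}
Steinke, T. and Ullman, J. Tight lower bounds for differentially private selection. In \emph{FOCS}, 2017.

\end{thebibliography}

\appendix
\section{Supplementary Material}

\subsection{Proof of Lemma~\ref{lm:area}}

The case $b=0$ is immediate. For $b>0$, we have $s_b(u)^2=b(d_b^p-u^p)$ on $[0,d_b]$. Write $A_p=\int_0^1\sqrt{1-u^p}\,du$ and $t=bc_p^p$. Then
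\[
\int_0^{d_b}s_b(u)\,du=A_p\sqrt b\;d_b^{1+p/2}=A_p\,c_p\,(1+t)^{1/2}(1+1/t)^{1/p}.
\]
The logarithmic derivative in $t$ is $(t/2-1/p)/(t(1+t))$, so the minimum is at $t=2/p$. By \eqref{eq:cp}, the value there is $1$. Finally, $s_{b_*}>1$ on $[0,c_p)$, so $1=\int_0^{d_{b_*}}s_{b_*}>c_p$. \qed

\subsection{Proof of Theorem~\ref{thm:records}}

Let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis, let $\mathcal R$ be the set of records other than $0$ and the $\pm\mathbf e_i$, and let $n=\lceil k/\delta\rceil$. Given $x\in\mathbb Z^m$, build a random database $D(x)$ as follows. For each $r\in\mathcal R$, include $h_r$ copies of $r$, where the $h_r$ are independent and uniform on $\{1,\dots,n\}$. Then put $y=x-\sum_rh_rr$, and for each $i$ include $|y_i|$ copies of $\operatorname{sign}(y_i)\mathbf e_i$. By construction, $f(D(x))=x$.

Let $x'=x+r$ for a nonzero record $r$. If $r=\pm\mathbf e_i$, use the same $h$ for both databases, which makes them neighbors. If $r\in\mathcal R$, increase $h_r$ cyclically by one when building $D(x')$. Unless $h_r=n$, the vector $y$ is unchanged and the two databases are again neighbors.

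Hence, if $\M$ is $(\e,\delta)$-differentially private on databases, then $x\mapsto\M(D(x))$ is $(\e,\delta+1/n)$-differentially private on $\mathbb Z^m$. Replacing $\delta$ by $\delta+1/n=(1+o(1))\delta$ preserves \eqref{eq:regime} and changes $\sigma$ by a factor $1+o(1)$. Apply Theorem~\ref{thm:all} with $\alpha/2$, and fix a suitable value of $D(x)$. \qed

\subsection{Proof of Lemma~\ref{lm:gauss}}

If the claim failed for infinitely many $k$, we could pass to a sequence of counterexamples along which $v$ converges to some $w\in[0,C]$. It therefore suffices to treat such sequences, with a choice of $\zeta$ that does not depend on $w$ or $C$.

Let $W=\sum_i\ell_i$. Since $\E_Pe^{-\ell_i}=1$ and $\max_i|\ell_i|\to0$, Taylor's theorem gives $\E_P\ell_i=(\frac12+o(1))\E_P\ell_i^2$ uniformly in $i$. Consequently,
\[
\sigma^2\,\E_PW\to w/2,\qquad\sigma^2\operatorname{Var}_PW\to w .
\]

\emph{Case 1: $\delta_0>0$.} By Lindeberg's theorem, $W$ converges in law to $N(\mu^2/2,\mu^2)$ with $\mu=\sqrt w/\sigma_0$. (The limit is a point mass if $w=0$.) Hence $H_t(P,Q)\to\Delta(\mu,t)$ for each $t>0$. Since $\Delta(1/\sigma_0,\e)=\delta_0$, continuity and strict monotonicity let us choose $\zeta$ with
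\[
\Delta\big((1+\xi)^{-1/2}/\sigma_0,\ \e-\zeta\big)<(1-\zeta)\delta_0,\qquad
\Delta\big((1+\xi)^{1/2}/\sigma_0,\ \e+\zeta\big)>(1+\zeta)\delta_0 .
\]
Both claims follow.

\emph{Case 2: $\delta_0=0$.} Choose $\zeta$ with
\[
(1+\xi)(1-\zeta/\e)^2>1,\qquad(1+2\zeta/\e)^2/(1+\xi)<1-\zeta .
\]
Here $\sigma\to\infty$ and $\sigma^2|\ell_i|\le C\sigma/\sqrt k\to0$. Expanding the cumulant generating function of each $\ell_i$ gives, for every fixed real $a$,
\[
\sigma^{-2}\log\E_Pe^{a\sigma^2W}=a\,\E_PW+(1+o(1))\frac{a^2\sigma^2}2\operatorname{Var}_PW\longrightarrow\frac{wa^2}2 .
\]
Recall that $\sigma^2\e^2/2\sim\log(1/\delta)$. For (a), Markov's inequality with $a=(1+\xi)(\e-\zeta)$ gives
\[
H_{\e-\zeta}(P,Q)\le P(W>\e-\zeta)\le\delta^{(1+\xi)(1-\zeta/\e)^2-o(1)}=o(\delta).
\]
For (b), we use the G\"artner--Ellis theorem \citep[Theorem~2.3.6]{DZ98}. When the limit above holds for all real $a$ with $w>0$, it gives $\sigma^{-2}\log P(W>t)\to-t^2/(2w)$ for every $t>0$. Hence, for large $k$,
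\[
H_{\e+\zeta}(P,Q)\ge(1-e^{-\zeta})\,P(W>\e+2\zeta)\ge\delta^{(1+2\zeta/\e)^2/(1+\xi)+o(1)}\ge\delta^{1-\zeta}.
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lm:tail}}

Choose $u_0$ with $s(u_0)>0$, and let $j_0=\lceil u_0\Lambda\rceil$. We have $w_j\le2$ for all $j$, and $w_j\le2e^{-(j-j_0)s(u_0)/\lambda}$ for $j\ge j_0$. Thus $\sum_jw_j=O(\Lambda)$. The interval $[d\Lambda,d\Lambda+\lambda]$ contains at least $\lfloor\lambda\rfloor$ integers $j$. Since $s$ is nondecreasing, each of them satisfies
\[
-\log w_j\le\sum_{i<j}\beta_i\le L\int_0^{j/\Lambda}s\le L\int_0^ds+\sup s .
\]
The claim follows because $\lambda/\Lambda=1/L$. \qed

\subsection{Proof of Lemma~\ref{lm:tune}}

For adjacent $x,x'$ we have $N_b(x,t+1)\le N_b(x',t)\le N_b(x,t-1)$, so $|\theta_b(x)-\theta_b(x')|\le1$. It follows that $x_i+Z>\theta_b(x)+2$ implies $x_i'+Z>\theta_b(x')$. By \eqref{eq:stable},
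\[
KI_b(x')\ge J_b(x,\theta_b(x)+2)\ge KI_b(x)-B^2K(1-e^{-2B/\tau}).
\]
Hence $I_b$ and $V_b$ have sensitivity at most $2B^3/\tau$. Step 3 is thus the exponential mechanism of \citet{MT07}. Each weight changes by a factor of at most $e^{\eta/2}$ between adjacent inputs, so the step is $(\eta,0)$-differentially private.

Next we show that $\min_bV_b=o(1)$. Let $b,b'$ be consecutive points of $\mathcal B$, so that $|b-b'|=O(L^{-2})$. Outside the interval $[0,(2/\eta)^{1/p}\tau L]$, both $r_b$ and $r_{b'}$ equal $\eta$. Inside it, $|r_b^2-r_{b'}^2|\le(2/\eta)|b-b'|$. Since both functions are at least $\eta$, we obtain, uniformly on the line,
\[
r_{b'}^2/r_b^2=1+O(L^{-2}),\qquad g_{b'}/g_b=1+O(L^{-1}).
\]
Therefore $N_{b'}(x,\theta_b(x))=(1+o(1))K$ and $J_{b'}(x,\theta_b(x))=(1+o(1))KI_b(x)$. The second bound in \eqref{eq:stable} and $I_b\le B^2$ now give $|I_{b'}(x)-I_b(x)|=o(1)$.

At the left end of the grid, $I_\eta(x)\le\sup r_\eta^2\le1+\eta$. If $I_{1/\eta}(x)\le1+\eta$ as well, then $V_{1/\eta}=0$. Otherwise $I_b(x)$ crosses $1+\eta$ along the grid in steps of size $o(1)$, and some $b$ has $V_b=o(1)$.

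For large $k$, therefore, $\min_bV_b\le\eta/2$, and the sampled $b$ satisfies
\[
\P(V_b>\eta)\le|\mathcal B|\exp\Big(-\frac{\eta^2\tau}{8B^3}\Big)=O(L^2)\,e^{-\Omega(\lambda)}=o(\delta),
\]
by \eqref{eq:loglog} and \eqref{eq:negligible}. Every $b$ with $V_b\le\eta$ is good for $x$. \qed

\end{document}
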